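# When Agreement Is Not Transitive, the Agreement Matrix Yields No Nonconstant Proper Objective, but Landmark Siblings Yield a Proper Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

SibPO trains a generator from one recorded outcome per input by comparing each generation with the record and with its siblings. Its guarantee assumes that agreement partitions the outcomes into cells, which a tolerance threshold or a pairwise judge need not do. We ask what can be learned from the agreement matrix of a group alone, for a symmetric, reflexive, yes-or-no judge on finitely many outcomes. One intransitive triple forces every proper objective to be constant, at every group size. A proper update survives if it is not required to be a gradient. Using siblings as landmarks, we construct a reward whose expected natural-gradient flow never increases the KL divergence from data to model, whatever the judge. In groups of $G\ge4$ it detects exactly the errors in the probability of agreeing with up to $G-1$ landmarks, and no reward that is proper for every judge detects more. For at most $n$ outcomes that the judge can tell apart, with $n\ge8$, groups of $\lfloor\log_2n\rfloor+1$ recover every full-support data distribution, and some judges require $\lfloor\log_2n\rfloor$. We also show that SibPO itself can be unstable at the data distribution, even with a Gaussian kernel. All results concern expected updates.

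## 1 Introduction

A world model should generate each possible outcome at its true frequency. Li, Jia and Chen (2026) achieve this with SibPO, whose reward is computed from a table of which generations agree with each other and with the recorded future. When agreement means lying in the same outcome cell, their expected update ascends a strictly proper objective. For a general matching kernel and their full weight, they prove that the data distribution is stationary.

Many notions of agreement have no cells. Suppose that an object lands in frame 11, 12 or 13, and that two videos agree if their landings are at most one frame apart. Then 11 agrees with 12 and 12 with 13, but 11 does not agree with 13. A learned judge of whether two videos show the same event can form such chains too, and it supplies no labels with which to repair them.

We therefore ask: **if training sees only who agrees with whom, and agreement is not transitive, can it still learn outcome frequencies?** The answer depends on whether the update must be the gradient of an objective. For the judges described in the abstract, our contributions are as follows.

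- We show that a judge that ever disagrees admits a nonconstant proper objective if and only if it is transitive. In the three-frame example, restricting all probabilities to be at least $\eta$ restores an objective, but only in groups of size $\eta^{-1/2}$, up to a logarithmic factor.
- We construct a landmark reward that is proper for every judge and solves that example with three generations. At each group size we determine exactly which errors any such reward can detect, and we find the worst-case group size to within one generation.
- We show that the stationary point of SibPO can be unstable, both in the three-frame example and for a Gaussian kernel, and that the landmark reward repairs both cases.

## 2 Related Work

**Proper scores computed from samples use labels or a definite kernel.** Ferro (2014) constructs proper scores for finite ensembles. Frongillo, Kimpara and Waggoner (2022) show that, with visible labels, the divergences estimable from a fixed sample are the polynomial ones. Kernel scores replace labels by a conditionally definite kernel (Gneiting and Raftery, 2007). SibPO and the rewards of Fan (2026) and Arabi, Smith and Yadav (2026) obtain their finite-outcome guarantees from exact matches. We assume neither labels nor definiteness.

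**Similarity-based entropies have been studied one formula at a time.** Semantic entropy clusters samples by a pairwise judge (Kuhn, Gal and Farquhar, 2023), and Nikitin et al. (2024) replace the clusters by a kernel. The entropy of Leinster and Cobbold (2012) can fail to be concave, and hence to generate a proper score (see Miller, 2026). Our impossibility result covers every statistic of a finite agreement matrix at once.

**Updates without an objective can still be stable.** Gao et al. (2026) split pairwise group rewards into symmetric and antisymmetric parts and observe that GRPO updates need not be gradients. We introduce an antisymmetric part deliberately. Our stability criterion and its KL Lyapunov function come from evolutionary game theory (Hofbauer and Sigmund, 1998). Describing a point by its similarities to random landmarks is due to work such as Balcan, Blum and Srebro (2008). Averaging squares over labelled vertices is the positivity principle of flag algebras (Razborov, 2007). The bound of interpolation degree by VC dimension is due to Gurvits (1997) and Smolensky (1997).

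## 3 Problem and Analysis

### 3.1 Problem Definition

Fix one history and a set $\mathcal A$ of $n\ge2$ outcomes. The model has distribution $P=(p_a)$ and the data have distribution $Q=(q_a)$. Write $\delta=q-p$, and let $e_a$ be the point mass at $a$.

A *judge* is a symmetric map $\kappa:\mathcal A^2\to\{0,1\}$ with $\kappa(a,a)=1$, and $K$ is its matrix. Two outcomes with equal rows in $K$ are *twins*. No agreement query separates twins, so they may be merged.

A group of size $G\ge2$ consists of a generation $x$ and its siblings $z=(z_1,\dots,z_{G-1})$, drawn independently from $P$. The record $y\sim Q$ is independent of them. Their *agreement matrix* lists $\kappa$ on all pairs of these $G+1$ positions.

A *reward* $r(x;z,y)$ is any real function of the agreement matrix. This includes any baseline, normalization or clustering computed from that matrix. Its expected policy-gradient update is $\sum_aR_a\nabla_\theta p_a$, and we define its *gain* $T$ by

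$$R_a(P,Q)=\mathbb E\,r(a;Z,Y),\qquad T(P,Q)=\sum_a\delta_aR_a(P,Q).\tag{1}$$

The gain is the rate at which the natural-gradient flow lowers $\mathrm{KL}(Q\Vert P)$ (Proposition 4). A reward is

- *proper* for a judge if $T\ge0$ for all $P,Q$;
- *strictly proper* if, in addition, $T>0$ whenever $P$ has full support and $Q\ne P$;
- *universal* if it is proper for every judge, so that it can be used without knowing the judge.

An *objective* is $F(P,Q)=\mathbb E\,s$ for a function $s$ of the agreement matrix. It is *proper* if $F(P,Q)\le F(Q,Q)$ for all $P,Q$. Proper objectives correspond exactly to proper rewards whose expected update is a gradient in $P$ for every $Q$ (Lemma S2).

### 3.2 Analysis

We call the three-frame judge the *chain*. Its outcomes are $a,b,c$, and only $a$ and $c$ disagree.

**The sibling term can push away from the data.** For a fixed kernel, Li, Jia and Chen show that SibPO of order $M\le G-2$ has

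$$R_x=w_M\big((Kp)_x\big)\,(K\delta)_x,\qquad w_M(t)=\sum_{i=0}^M(1-t)^i.\tag{2}$$

On the chain, take $Q$ uniform and $P=(u,1-2u,u)$. Then

$$R_a-R_b=R_c-R_b=w_M(1-u)\,(u-\tfrac13).$$

Outer frames that are already too rare become rarer, and the model collapses onto $b$. If they start too frequent, $b$ disappears.

**A third generation can serve as a landmark.** Consider the reward $\kappa(x,z_1)\,[\kappa(y,z_1)-\kappa(z_2,z_1)]$. It favors generations near $z_1$ when records land near $z_1$ more often than siblings do. It never compares $x$ with the record directly. On the chain,

$$R_a-R_b=p_c\delta_a,\qquad R_c-R_b=p_a\delta_c,\qquad T=p_c\delta_a^2+p_a\delta_c^2.$$

This reward is strictly proper. It is not a gradient, because its mixed derivatives in $(p_a,p_c)$ are $\delta_a$ and $\delta_c$.

## 4 Method

**Overview.** One landmark does not separate all distributions under every judge. We therefore use several landmarks at once, and then remove the need to hold back a sibling for comparison. Only the agreement matrix is used. Each reward may be averaged over the order of the siblings without changing its expected update.

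### 4.1 Landmark Reward

Let $\chi_j(a)=\prod_{i\le j}\kappa(a,z_i)$ indicate agreement with the first $j$ siblings. For $1\le j\le G-2$, set

$$r^{(j)}=\chi_j(x)\,\big[\chi_j(y)-\chi_j(z_{j+1})\big].\tag{3}$$

Conditioning on the landmarks shows that its gain is

$$D_j=\mathbb E\Big(\sum_a\delta_a\chi_j(a)\Big)^2.\tag{4}$$

### 4.2 Using Every Sibling as a Landmark

For two of the $G+1$ positions $u,v$, let $B_{uv}=\prod_w\kappa(u,w)\kappa(v,w)$, where $w$ runs over the other $G-1$ positions. Define

$$r^{\rm all}=B_{xy}-B_{xz_1}+B_{yz_1}-B_{z_1z_2}.\tag{5}$$

The first term uses all siblings as landmarks, and the second removes its bias. The third combines with the second into an antisymmetric term, which has no gain. The fourth removes the bias of the third, at a cost of at most $D_2$. An extra copy of $r^{(2)}$ pays this cost, so we set

$$r^\star=r^{\rm all}+r^{(2)}+\sum_{j=1}^{G-2}r^{(j)}\qquad(G\ge4).\tag{6}$$

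For $G=3$ we take $r^\star=r^{(1)}$, and for $G=2$ we take $r^\star=0$.

### 4.3 Keeping the Inverse-Frequency Weight

Place two outcomes in one cell if they agree with the same members of $z_1,\dots,z_j$. This relation is transitive under any judge. Let $r^{\rm cell}$ be the SibPO reward for these cells, computed from the other $G-j\ge2$ generations with $M=G-j-2$.

## 5 Theory

As in the analysis of SibPO, we study the expected update for one history, without a KL penalty or clipping. Appendix A contains the proofs.

**Proposition 1 (SibPO can be unstable at the data distribution).** *Under the softmax gradient flow or natural-gradient flow of (2), the linearization at $P=Q$ has a positive eigenvalue in the following cases.*

1. *On the chain, for every $M\ge0$ and every full-support $Q$.*
2. *For a Gaussian kernel of any bandwidth and every $M\ge1$, on some finite subset of some $\mathbb R^d$ and for some full-support $Q$.*

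In Part 2 the weight is responsible, since $M=0$ gives a proper kernel score. For an intransitive judge, no change of objective helps.

**Proposition 2 (Objectives require transitivity).**

1. *If the judge is not transitive, every proper objective is constant, at every group size. Every proper reward whose expected update is a gradient then has expected update zero.*
2. *On the chain, let $0<\eta\le1/12$ and $\Delta_\eta=\{P:\min_ap_a\ge\eta\}$. An objective that is proper and nonconstant for $P,Q\in\Delta_\eta$ needs $G+1\ge1/(14\sqrt\eta)$. One that is uniquely maximized at $P=Q$ on $\Delta_\eta$ exists with $G=O(\eta^{-1/2}\log(1/\eta))$.*

Conversely, a transitive judge with at least two cells has the Brier objective. In Part 1, a single bad triple destroys the objective on all outcomes, including those unrelated to the triple.

For $S\subseteq\mathcal A$, let $N(S)$ be the set of outcomes that agree with every member of $S$. Call $(P,Q)$ *$j$-separated* if $P(N(S))\ne Q(N(S))$ for some $S\subseteq\operatorname{supp}P$ with $|S|\le j$. Put

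$$\ell(2)=0,\qquad\ell(3)=1,\qquad\ell(G)=G-1\quad(G\ge4).$$

**Proposition 3 (What universal rewards can detect).** *Fix $G\ge2$.*

1. *The reward $r^\star$ is universal, with $T\ge\sum_{j=1}^{\ell(G)}D_j$. Its gain is positive on every $\ell(G)$-separated pair.*
2. *Every universal reward of size $G$ has zero gain on every pair that is not $\ell(G)$-separated.*

One reward thus detects everything that any universal reward can, for all judges at once. The number of usable landmarks runs $0,1,3,4,5,\dots$ and skips two.

Define the *order* $m$ of a judge as the least $j$ for which the indicators of the sets $N(S)$ with $|S|\le j$ span $\mathbb R^{\mathcal A}$. For example, $m=1$ if $K$ is invertible.

**Corollary 1 (Group size).** *Consider judges without twins.*

1. *The least size of a universal reward that is strictly proper for a given judge is $3$ if $m=1$, $4$ if $m=2$, and $m+1$ if $m\ge3$.*
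2. *We have $m\le V\le\log_2n$, where $V$ is the VC dimension of the sets $N(\{a\})$.*
3. *For every $k\ge1$, some judge on $2^k+k$ outcomes has no strictly proper reward of size $G\le k$, even one designed for that judge.*

For $n\ge8$, the worst-case group size over judges on at most $n$ outcomes is therefore $\lfloor\log_2n\rfloor$ or $\lfloor\log_2n\rfloor+1$. For a Euclidean tolerance judge on a finite subset of $\mathbb R^d$, with twins merged, $V\le d+1$. Groups of $\max(4,d+2)$ then suffice however many outcomes there are.

**Proposition 4 (Convergence and the likelihood limit).** *Let $Q$ have full support. In Parts 1 and 2, let the reward be strictly proper.*

1. *The natural-gradient flow $\dot p_a=p_a(R_a-\sum_bp_bR_b)$ satisfies $\frac{d}{dt}\mathrm{KL}(Q\Vert P)=-T$ and converges to $Q$ from every full-support start.*
2. *For a smooth parameterization with $P_{\theta^*}=Q$ and injective Jacobian at $\theta^*$, this point is locally exponentially stable under the ordinary expected update.*
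3. *The reward $r^{\rm cell}+r^\star/G^2$ is universal and has positive gain on every $\ell(G)$-separated pair. If the judge has no twins and $P$ has full support, then $R_a\to q_a/p_a-1$ as $j$ and $G-j$ tend to infinity.*

The limit in Part 3 gives the log-likelihood gradient. For an intransitive judge, the update approaches that gradient although it is not a gradient at any group size $G\ge3$ for which it is nonzero.

## 6 Conclusion

When training sees only a yes-or-no agreement matrix, transitivity is exactly the condition for an informative proper objective. Outcome frequencies can still be learned without it. Siblings used as landmarks give a proper update for every judge, and the required group size is governed by the judge's order, which is at most logarithmic in the number of distinguishable outcomes.

## A Proofs

### A.1 Two Lemmas

Write $k_P(x,y)=\mathbb E\,r(x;Z,y)$. Since $R$ is linear in $Q$,

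$$T(P,Q)=\sum_x\delta_xR_x(P,P)+\delta^\top k_P\,\delta.\tag{S1}$$

**Lemma S1.** *If $r$ is proper for a judge, then for every $P$ the value $R_x(P,P)$ does not depend on $x$, and $\delta^\top k_P\delta\ge0$ for every zero-sum vector $\delta$.*

*Proof.* For full-support $P$, apply (S1) to $Q=P+t\delta$ with small $t$ of either sign. The linear term must vanish and the quadratic term must be nonnegative. Continuity extends both conclusions to every $P$. ∎

**Lemma S2.** *The gradient of a proper objective is the expected update of a proper reward. Conversely, if the expected update of a proper reward is a gradient in $P$ for every $Q$, it is the gradient of a proper objective of the same size.*

*Proof.* Let $P_t=P+t\delta$. Given $F$, symmetrize $s$ over the generations and take $r=Gs$. Its expected update is the gradient of $F$. Properness and linearity in the second argument give

$$t\,[F(P_t,Q)-F(P,Q)]\ge(1-t)\,[F(P,P)-F(P_t,P)]\ge0.$$

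Hence $T=\frac{d}{dt}F(P_t,Q)|_{t=0}\ge0$.

Conversely, let $F(\cdot,y)$ be the potential for $Q=e_y$ with $F(e_y,y)=0$. Integration along the segment from $e_y$ to $P$ gives

$$F(P,y)=\mathbb E\,[\,r(X;Z',y)-r(y;Z',y)\,].$$

Here $X\sim P$, a number $t$ is uniform on $[0,1]$, and $Z'$ independently keeps each sibling with probability $t$ and otherwise replaces it by $y$. Since $\kappa(y,y)=1$, both matrices are determined by the original matrix and these coin flips. Averaging over the flips shows that $F(P,Q)=\sum_yq_yF(P,y)$ is an objective. It is proper because $\frac{d}{dt}F(P_t,Q)=T(P_t,Q)/(1-t)\ge0$. ∎

### A.2 Proof of Proposition 1

The two flows are $\dot p=\Sigma^2R$ and $\dot p=\Sigma R$, where $\Sigma=\operatorname{diag}(p)-pp^\top$. This matrix annihilates $\mathbf 1$ and is positive definite on $U=\mathbf 1^\perp$.

At $P=Q$, the derivative of $R$ is $-A$, with $A=\operatorname{diag}(w_M(Kq))\,K$. For invertible $K$, Cramer's rule shows that the compression of $A$ to $U$ has determinant $\det A\cdot\mathbf 1^\top A^{-1}\mathbf 1/n$. This has the sign of

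$$\det K\cdot\sum_a\frac{(K^{-1}\mathbf 1)_a}{w_M((Kq)_a)}.\tag{S2}$$

If (S2) is negative, then $\Sigma A$ and $\Sigma^2A$ have negative determinant on $U$. Each then has a negative eigenvalue, as required.

**Part 1.** Here $\det K=-1$, $K^{-1}\mathbf 1=e_b$ and $(Kq)_b=1$. So (S2) equals $-1$.

**Part 2.** Rescale the kernel to $e^{-\|a-b\|^2}$ and take $\mathcal A=\{-\sqrt\epsilon,0,\sqrt\epsilon\}^d$. Then $K=K_1^{\otimes d}$ is positive definite. With $\sigma=e^{-\epsilon}$, direct multiplication verifies

$$K_1^{-1}\mathbf 1=(\mu,\,1-2\sigma\mu,\,\mu),\qquad\mu=\frac1{(1-\sigma)(1+\sigma)^2}.$$

First take $Q=e_0$, so that $(Kq)_a=e^{-i\epsilon}$ when $a$ has $i$ nonzero coordinates. With $f(t)=1/w_M(e^{-t})$, the sum in (S2) is $(L^df)(0)$, where

$$Lf(t)=\big(1+2\mu(1-\sigma)\big)f(t)+2\mu\epsilon\,\frac{f(t+\epsilon)-f(t)}{\epsilon}.$$

As $\epsilon\to0$, this sum tends to

$$2^{-d}(3+\partial_t)^df(0)=2^{-d}g^{(d)}(0),\qquad g(t)=e^{3t}f(t).$$

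The meromorphic function $g$ has no pole on $[0,\infty)$. It does have a complex pole, because $w_M$ is a nonconstant polynomial with $w_M(0)\ne0$. Pringsheim's theorem says that a power series with nonnegative coefficients and finite radius $\rho$ is singular at $\rho$. Hence $g^{(d)}(0)<0$ for some $d$, and $d\ge1$ since $g(0)=1$. Fix this $d$ and a small $\epsilon$. Then (S2) is negative, and it stays negative when $Q$ is perturbed to full support. ∎

### A.3 Proof of Proposition 2

Subtract a constant so that $s$ vanishes on the all-ones matrix. Write $F(P,y)$ for $F(P,e_y)$.

**Part 1.** Properness gives $F(P,y)\le F(e_y,y)=0$.

Suppose that for a set $\mathcal B$, some $v$ satisfies $F(e_v,y)=0$ for all $y\in\mathcal B$. We claim that $F(P,y)=0$ for all $P$ on $\mathcal B$ and all $y\in\mathcal B$. Indeed,

$$0=F(e_v,P)\le F(P,P)=\sum_{y\in\mathcal B}p_yF(P,y),$$

and every summand is nonpositive. This proves the claim when $P$ has support exactly $\mathcal B$, and continuity gives the rest.

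An intransitive judge contains a chain $a,b,c$. Apply the claim with $\mathcal B=\{a,b,c\}$ and $v=b$ to obtain $F(e_a,c)=0$. This number is the value of $s$ when all generations agree with one another and none agrees with the record. For any $v$ and $y$, the matrix defining $F(e_v,y)$ is either this one or the all-ones matrix. So $F(e_v,y)=0$ always, and the claim with $\mathcal B=\mathcal A$ gives $F\equiv0$. The statement about rewards follows from Lemma S2.

**Part 2, lower bound.** Let $\nu=G+1$ and suppose that $\nu^2\eta<1/192$. Markov's inequality states that $\|f'\|\le2\nu^2\|f\|$ for a polynomial of degree at most $\nu$ on an interval of length at least one. Apply it on $[-\tau,1]$, together with $\|f\|_{[-\tau,1]}\le\|f\|_{[0,1]}+\tau\|f'\|_{[-\tau,1]}$. For $0<\tau\le1/(4\nu^2)$ this yields

$$f(-\tau)=0\quad\Longrightarrow\quad|f(0)|\le4\nu^2\tau\,\|f\|_{[0,1]}.\tag{S3}$$

Write $H(u,v)=F(Q,Q)$ with $(u,v)=(q_a,q_c)$. This polynomial has degree at most $\nu$ and is symmetric in $u,v$. It is divisible by $uv$, since all samples agree when $u=0$ or $v=0$. It is convex on $\Delta_\eta$, being a maximum of affine functions.

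Let $\Lambda=\max_{\Delta_\eta}|H|$. If $\Lambda=0$, then for interior $P$ the affine function $F(P,\cdot)$ is nonpositive on $\Delta_\eta$ and vanishes at $P$. This would give $F\equiv0$, so $\Lambda>0$.

Join any point on the edge $u=\eta$ or $v=\eta$ of $\Delta_\eta$ to the centroid, with parameter in $[0,1]$. This line meets a zero of $H$ at a parameter $-\tau$ with $\tau\le4\eta$. By (S3), $|H|\le\Lambda/12$ on both edges. These edges contain all three vertices, so convexity gives $H\le\Lambda/12$ throughout. Thus $\min H=-\Lambda$, and by symmetry and convexity the minimum is attained on the diagonal.

Parameterize the diagonal of $\Delta_\eta$ by

$$f(t)=H(\eta+\lambda t,\eta+\lambda t),\qquad\lambda=(1-3\eta)/2\ge3/8,\quad t\in[0,1].$$

Convexity gives $f'(0)\le-\Lambda/2$ and $f'(1/2)\le4\Lambda$. Therefore $|f'|\le8|f'(0)|$ on $[0,1/2]$. Since $uv$ divides $H$, the polynomial $t\mapsto f'(t/2)$ vanishes at $-2\eta/\lambda\ge-6\eta$. Now (S3) gives $|f'(0)|\le192\,\nu^2\eta\,|f'(0)|$, a contradiction. Finally, $\sqrt{192}<14$.

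**Part 2, upper bound.** With the Chebyshev polynomial $C_j$, put

$$\psi(t)=C_j\Big(\frac{1+\eta-2t}{1-\eta}\Big)\Big/C_j\Big(\frac{1+\eta}{1-\eta}\Big).$$

Then $\psi(0)=1$, and the denominator is at least $e^{2j\sqrt\eta}/2$. By Markov's inequality, $\psi,\psi',\psi''$ are $O(j^4e^{-2j\sqrt\eta})$ on $[\eta,1]$. For some $j=O(\eta^{-1/2}\log(1/\eta))$, the polynomial

$$H=(1-\psi(u))(1-\psi(v))(u^2+v^2)$$

therefore has Hessian close to $2I$ on $\Delta_\eta$ and is strictly convex there.

Expand $H$ in the multinomial basis of degree $G=2j+2$. This writes $H(P)=\mathbb E\,h(X_1,\dots,X_G)$, where $h$ depends on the counts of $a,b,c$. The function $h$ is invariant under exchanging $a$ and $c$, and it vanishes unless both occur. When both occur, the agreement matrix determines the counts up to that exchange. So $h$ is a function of the matrix.

Following Savage (1971), take $s=G\,h(x_1,\dots,x_{G-1},y)-(G-1)\,h(x_1,\dots,x_G)$. Its mean is $H(P)+\nabla H(P)\cdot(Q-P)$, which is uniquely maximized on $\Delta_\eta$ at $P=Q$. ∎

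### A.4 Proof of Proposition 3

**Part 1.** By (4), only $r^{\rm all}$ needs attention. When $Q=P$, the positions other than $x$ are exchangeable given $x$. Hence $\mathbb EB_{xy}=\mathbb EB_{xz_1}$ and $\mathbb EB_{yz_1}=\mathbb EB_{z_1z_2}$, so $R_x(P,P)=0$.

We evaluate the quadratic form in (S1) term by term. The term $B_{xy}=\chi_{G-1}(x)\chi_{G-1}(y)$ contributes $D_{G-1}$. The term $B_{yz_1}-B_{xz_1}$ changes sign when $x$ and $y$ are exchanged, so it contributes zero. Finally,

$$B_{z_1z_2}=\chi_2(x)\chi_2(y)\prod_{i\ge3}\kappa(z_1,z_i)\kappa(z_2,z_i),$$

and the last product lies in $[0,1]$. Thus $r^{\rm all}$ has gain at least $D_{G-1}-D_2$, and (6) gives the stated bound. The sum of the $D_j$ is positive exactly on $\ell(G)$-separated pairs, since every tuple from $\operatorname{supp}P$ has positive probability.

**Part 2.** Let $r$ be universal, and assume without loss that it is symmetric in the siblings. Put

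$$\bar r(x,y;z)=\tfrac12\,[\,r(x;z,y)+r(y;z,x)\,],$$

and let $\bar k_P$ be its mean over $z$. By Lemma S1, $T=\delta^\top\bar k_P\delta$, and this form is nonnegative on zero-sum vectors.

*The entry $\kappa(x,y)$ drops out of $\bar r$.* Realize any given agreement matrix by distinct outcomes $x,y,z_1,\dots,z_{G-1}$. Add an outcome $x'$ that agrees with $x$, relates to each $z_i$ as $x$ does, and has $\kappa(x',y)=1-\kappa(x,y)$.

For $P$ supported on the $z_i$, we have $\bar k_P(x,x)=\bar k_P(x,x')=\bar k_P(x',x')$. So $e_x-e_{x'}$ is a null vector of a nonnegative form, and it is orthogonal to $e_y-e_x$ under that form. This gives $\bar k_P(x,y)=\bar k_P(x',y)$.

Both sides are homogeneous polynomials of degree $G-1$ in the masses $p_{z_i}$. Comparing the coefficients of $\prod_ip_{z_i}$ gives $\bar r(x,y;z)=\bar r(x',y;z)$, as claimed.

*Groups of at least four.* Expand $\bar r$ uniquely as a multilinear polynomial in the off-diagonal entries. Its monomials correspond to graphs on the $G+1$ positions, and none contains the edge $xy$.

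Suppose that a monomial joins $x$ to a set $S$ of siblings and $y$ to a set $S'$. Given $z$, it contributes a multiple of $\delta(N(S))\,\delta(N(S'))$ to the gain, where $\delta(\mathcal B)=Q(\mathcal B)-P(\mathcal B)$. Since $|S|\le G-1$, this vanishes on pairs that are not $(G-1)$-separated. The case $G\ge4$ follows.

*Groups of two or three.* Here $\ell(G)=G-2$, so it suffices to exclude monomials that join both $x$ and $y$ to every sibling.

Let $\rho(x;w_1,\dots,w_G)$ be the sum of $r$ over all assignments of the $w_i$ to the roles $(z,y)$. By Lemma S1, its mean under independent $w_i\sim P$ does not depend on $x$. Take a judge with distinct $w_i$ and two further outcomes with arbitrary rows, and compare coefficients as above. This shows that $\rho$ involves no entry in the row of $x$.

Let $\Phi$ be the sum of $r$ over all $(G+1)!$ assignments of positions to roles. It is a sum of copies of $\rho$, so no monomial of $\Phi$ touches every position. It also equals the corresponding sum of $\bar r$.

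The graphs to be excluded are the two-edge path for $G=2$, and the four-cycle and $K_4$ minus an edge for $G=3$. For each of them, every relabelling in which $xy$ is not an edge gives the same labelled graph. Its coefficient in $\Phi$ is thus a positive multiple of its coefficient in $\bar r$. These graphs touch every position, so both coefficients vanish. ∎

### A.5 Proof of Corollary 1

**Part 1.** For full-support $P$, every $Q\ne P$ is $j$-separated from it exactly when $j\ge m$. Indeed, if $j<m$, some nonzero $\delta$ annihilates all the indicators, including the constant function, and $P+t\delta$ is a distribution for small $t$. Proposition 3 then makes $\ell(G)\ge m$ necessary and sufficient.

**Part 2.** We recall the argument of Gurvits and Smolensky. Without twins, the indicator of each outcome is a product of factors $\kappa(\cdot,z)$ and $1-\kappa(\cdot,z)$. So the indicators of all sets $N(S)$ span.

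If $|S|>V$, some pattern of agreements with $S$ never occurs. Expanding the vanishing indicator of that pattern expresses $\mathbf 1_{N(S)}$ through smaller sets. Induction gives $m\le V$. Also $2^V\le n$, since different patterns need different outcomes.

**Part 3.** Take the outcomes $\{0,1\}^k\cup\{t_1,\dots,t_k\}$. All cube points agree with each other, distinct $t_i$ disagree, and $\kappa(x,t_i)=x_i$. This judge has no twins.

Put $\delta_x=(-1)^{\sum_ix_i}$ on the cube and zero elsewhere. For $x,y$ in the cube and fixed siblings, $r(x;z,y)$ depends on at most $G-1<k$ coordinates of $y$. Hence $\sum_y\delta_yr(x;z,y)=0$. By Lemma S1, every proper reward has $T(P,P+t\delta)=0$ for uniform $P$ and small $t$. ∎

### A.6 Proof of Proposition 4

**Part 1.** The derivative of the KL divergence is $-\sum_aq_a(R_a-\sum_bp_bR_b)=-T$. Its sublevel sets are compact sets of full-support distributions. On them $T$ is continuous and vanishes only at $Q$, so Lyapunov's theorem gives convergence.

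**Part 2.** Let $J$ be the Jacobian of $\theta\mapsto p$. By Lemma S1 and $J^\top\mathbf 1=0$, the update is $J^\top k_P(q-p)$. Its linearization at $\theta^*$ is $-J^\top k_QJ$. Strict properness makes the form $k_Q$ positive definite on zero-sum vectors. The linearization therefore has negative definite symmetric part, so its eigenvalues have negative real parts.

**Part 3.** Let $C_a$ be the landmark cell of $a$. Applying (2) conditionally on the landmarks gives, for $r^{\rm cell}$,

$$R_a=\mathbb E\big[w_M(P(C_a))\,\delta(C_a)\big],\qquad T=\mathbb E\sum_Cw_M(P(C))\,\delta(C)^2\ge0.$$

Gains add, so the first claim follows from Proposition 3.

As $j\to\infty$, the landmarks contain every outcome with probability tending to one, and the cells are then singletons. Moreover, $w_M(P(C_a))\le1/p_a$ and $w_M(p_a)\to1/p_a$. Bounded convergence gives the limit. The term $r^\star/G^2$ does not affect it, since $|r^\star|\le G+1$. ∎

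### A.7 Scope of the Results

**Soft kernels.** The bound $T\ge\sum_jD_j$ for $r^\star$ uses only symmetry and $0\le\kappa\le1$. It therefore holds for every matching kernel. For $G\ge3$, the reward $r^\star$ is strictly proper whenever $K$ is invertible, which includes the Gaussian example of Proposition 1. That example is specially constructed and does not measure any effect in the robot experiments of Li, Jia and Chen.

**Additional information.** Proposition 2 concerns the agreement matrix alone. Labels, an embedding or landmarks from a frozen model can restore an objective.

**What is not proved.** The threshold for an individual judge is exact among universal rewards, and a reward designed for one judge may use fewer generations. Proposition 2 leaves a logarithmic gap. Global convergence is proved only for the expected natural-gradient flow. We give no guarantee for a model that cannot represent $Q$, no sample-complexity bound and no experiments.
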